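# The Long-Horizon Regret of Joint Household Clustering and Pricing Is a Query Complexity

Claude

*Autonomous unpublished manuscript*

A utility sets personalized prices for $N$ households over $T$ periods. Consumption follows a generalized linear model with a known link and features that are independent over time. Every household has its own unknown baseline, while price sensitivity is shared within a bounded number of unknown segments. The utility knows only that the segmentation belongs to a family $\mathcal H$. We determine the long-horizon minimax regret for every such family, with no condition on the shapes, sizes or separation of the segments. Let $\mathrm{err}(q)$ be the minimax number of misplaced households after $q$ households have been clustered by a noiseless oracle, and let $A=\max\{N,\max_q q\,\mathrm{err}(q)\}$. For $T\ge A$, the minimax average regret is $\sqrt A/(N\sqrt T)$, up to powers of $\log(NT)$ and of the metric entropy of one household's demand class. We also show that if a given clustering misplaces an unknown set of at most $\epsilon N\ge1$ households, the optimal rate is $\sqrt{\epsilon/T}$ for all $T\ge N$, up to the same factors.

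*Key words:* feature-based dynamic pricing, customer segmentation, minimax regret, query complexity, smart meter.

## 1. Introduction

### 1.1. Overview and Practical Motivations

Smart meters let a utility price each household separately. Learning a household's price sensitivity requires costly experiments, so the utility would like to group similar households and share what it learns.

Keskin, Li and Sunar (2025) formulate this problem for a fixed population observed over time. They distinguish features that vary over time, over households, or over both. Their policy clusters the features spectrally and estimates one consumption model per cluster. They bound its average regret by order $1/\sqrt{N\wedge T}$ and identify misclassification as the dominant source of loss.

Their analysis raises a basic question: how much is a given piece of knowledge about the segments worth? The utility may have an imperfect clustering, a similarity graph, or a belief about the shapes of the segments. Each amounts to a family $\mathcal H$ of possible segmentations. We answer the question for all families at once, over long horizons, when each household has its own baseline consumption.

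### 1.2. Motivation for Studying Pilot Programs

Because households stay in the market, the utility can choose some of them for a pricing trial. The following heuristic suggests what the answer should be.

Suppose that sensitivities differ across segments by $\delta$. A trial that identifies one household's segment costs about $1/\delta^2$. A household left in the wrong segment costs about $T\delta^2$. If $q$ trials leave $\mathrm{err}(q)$ households misplaced, the two losses are $q/\delta^2$ and $T\delta^2\,\mathrm{err}(q)$. Their product does not depend on $\delta$, which suggests a worst-case total regret of $\sqrt{T\max_q q\,\mathrm{err}(q)}$.

Two obstacles stand between this heuristic and a theorem. The segments may differ at several unknown scales. Moreover, a policy need not run conclusive trials: it can move all prices slightly and adapt to many weak signals.

### 1.3. Main Contributions

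**1.3.1. A characterization for every family of segmentations.** We define the *pilot index* $A\in[N,N^2]$ through a finite game with no prices, noise or time. In the model of §2, the minimax average regret is $\tilde\Theta(\sqrt A/(N\sqrt T))$ whenever $T\ge A$ (Theorem 3). The factors hidden by the tilde do not depend on $\mathcal H$.

**1.3.2. A near-optimal policy based on trials.** We turn a solution of the noiseless game into a pricing policy. It needs no separation between segments, and it has at most one household on trial at any time.

**1.3.3. The cost of misclassification.** Suppose that a clustering has at most $m$ errors, all within a known set of $n$ doubtful households. Then $A$ is of order $N+nm$, and the characterization holds for all $T\ge N$ (Corollary 1). Table 1 lists four cases.

**Table 1. Minimax average regret for $T\ge N$, up to the factors in §2.2**

| Knowledge about the segments | Order of $A$ | Regret |
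|---|---|---|
| Known exactly | $N$ | $(NT)^{-1/2}$ |
| Known except for $\sqrt N$ identified households | $N$ | $(NT)^{-1/2}$ |
| Known except for $\sqrt N$ unidentified households | $N^{3/2}$ | $N^{-1/4}T^{-1/2}$ |
| Only a bound on their number | $N^2$ | $T^{-1/2}$ |

The two middle families have the same log-cardinality up to a logarithmic factor, so entropy does not determine regret. No row has a term that persists as $T\to\infty$. Thus, for the demand classes of §2, the $N^{-1/2}$ term of Keskin et al. (2025) is avoidable.

### 1.4. Related Literature

Square-root lower bounds based on an uninformative price are due to Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014). Rates with features are known for particular classes, including sparse models (Ban and Keskin 2021) and smooth nonparametric models (Chen and Gallego 2021). Bu et al. (2022) and Chai et al. (2024) exploit the fact that baselines are cheaper to learn than sensitivities, as we do.

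Work on online clustering (Gentile et al. 2014, Miao et al. 2022) obtains gains from pooling when clusters are separated. The last row of Table 1 shows that, in our model, a bound on the number of clusters alone gives essentially no worst-case gain. The decision-estimation coefficient (Foster et al. 2021) applies to general classes. Its upper and lower bounds differ by a factor involving the log-cardinality of the class, which can be polynomial in $N$ here.

Our game uses same-cluster queries, as in Ashtiani et al. (2016). Ben-David and Blais (2020) conjectured that weak noisy queries save at most a logarithmic factor over exact queries when computing a Boolean function. Pednekar and Podder (2026) proved this. Our lower bound needs a counterpart of their theorem for estimating a vector under squared loss (Proposition 3). We prove that form in full and claim no priority for the phenomenon.

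The proofs also use entropy-regularized dynamic programming (Ziebart et al. 2010), random metric partitions (Calinescu et al. 2005, Fakcharoenphol et al. 2004), scale selection in the manner of Lepski (1991), and exponential weights (Cesa-Bianchi and Lugosi 2006).

Section 2 gives the model, §3 the game and §4 the policy. The main results are in §5 and their applications in §6. Section 7 concludes, and the appendices contain all proofs.

## 2. Problem Formulation

### 2.1. Basic Model Elements

A seller serves households $i\in[N]=\{1,\dots,N\}$ in periods $t\in[T]$, where $N,T\ge2$. Features that do not change over time are observed at the outset, and we condition on them.

The remaining features of household $i$ are collected in $Z_{it}$, which is observed at the start of period $t$. The vector $(Z_{1t},\dots,Z_{Nt})$ is independent of the past, and every $Z_{it}$ has the same unknown law $P$. Dependence within a period, such as common weather, is unrestricted.

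At price $p_{it}\in\mathcal P=[p_{\min},p_{\max}]\subset(0,\infty)$, consumption is
$$D_{it}=g\big(a_i(Z_{it})-b_i(Z_{it})\,p_{it}\big)+\varepsilon_{it}.$$
The shocks are independent standard normal variables. The known link $g$ is twice continuously differentiable with $g'>0$. We call the function $a_i$ the *baseline* and the function $b_i$ the *sensitivity*.

Each pair $(a_i,b_i)$ belongs to a known class $\mathcal F$ of maps into a compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$ with nonempty interior. The class contains all constant maps into $\Theta$. It has a finite $1/T$-net $\mathcal F_0\subset\mathcal F$ in the supremum norm, and we set
$$\Lambda=\log(NT|\mathcal F_0|).$$
The sparse linear models of Keskin et al. (2025) have this form when their clusters of time-varying features come from a known finite list. With $d$ features, sparsity $s$ and boundedly many clusters, $\Lambda$ is then of order $s\log(dNT)$ plus the logarithm of the length of the list.

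For each $\theta=(a,b)\in\Theta$, we assume that the revenue $r(p;\theta)=p\,g(a-bp)$ has a unique maximizer $\psi(\theta)$ on $\mathcal P$, that it is interior, and that the second derivative is negative there. By compactness and the implicit function theorem, $\psi$ is Lipschitz and
$$c\,(p-\psi(\theta))^2\le r(\psi(\theta);\theta)-r(p;\theta)\le C\,(p-\psi(\theta))^2. \tag{1}$$

A *segmentation* is a partition of $[N]$ into at most $K$ segments, where $K\ge2$. The seller knows a nonempty family $\mathcal H$ of segmentations, which may depend arbitrarily on the fixed features. For some unknown $h\in\mathcal H$, households in the same segment of $h$ have the same sensitivity. **Their baselines may differ**, as in a panel model with fixed effects.

Distinct segments may have equal sensitivities. We can therefore assume, without changing the set of instances, that $\mathcal H$ is closed under merging segments.

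### 2.2. Admissible Policies and Performance Metric

An admissible policy $\pi$ chooses prices from past observations, current features and its own randomness. With $\theta_{it}=(a_i(Z_{it}),b_i(Z_{it}))$, its average regret is
$$\Delta^\pi(N,T)=\frac1{NT}\,\mathbb E\sum_{i,t}\big[r(\psi(\theta_{it});\theta_{it})-r(p_{it};\theta_{it})\big].$$
The minimax average regret $\Delta^*(N,T)$ is the infimum over policies of the supremum over all instances above.

Positive constants $c$ and $C$ depend only on $g,\Theta,\mathcal P$ and $K$, and may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide such constants and fixed powers of $\Lambda$.

## 3. Preliminaries on the Pilot Problem

In the *pilot problem*, a segmentation $h\in\mathcal H$ is hidden. A *pilot* is a randomized procedure that adaptively enrolls one or more households. After each enrollment, it is told which enrolled households share a segment. It ends by assigning an enrolled *proxy* to every household. A household is *mismatched* if its proxy lies in another segment. A *$q$-pilot* enrolls at most $q$ households.

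DEFINITION 1. Let $\mathrm{err}(q)$ be the minimum over $q$-pilots of the maximum over $h\in\mathcal H$ of the expected number of mismatches. The *pilot index* of $\mathcal H$ is
$$A=\max\Big\{N,\ \max_{q\ge1}q\,\mathrm{err}(q)\Big\}.$$

The game is finite, so optimal pilots exist. Since $\mathrm{err}(q)\le N$, and $\mathrm{err}(q)=0$ for $q\ge N$, we have $N\le A\le N^2$.

A pilot *uses $\rho$ batches* if it enrolls households in at most $\rho$ groups and adapts only between groups.

## 4. Pilot-Based Clustering and Pricing Policy

Let $\mathcal B$ be the set of sensitivities that appear in $\mathcal F_0$. A *trial of length $\tau$* charges one household independent prices, uniform on $\{p_{\min},p_{\max}\}$, for $\tau$ periods. It fits these data by least squares over $\mathcal F_0$ and *reports* the fitted sensitivity.

Define
$$\delta_\tau=C_1\sqrt{\Lambda/\tau},\qquad r_\tau=80K\Lambda\delta_\tau,\qquad M=\lceil100\log(NT)\rceil,\qquad n_0=M\lceil\log_2(2T)\rceil,$$
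where $C_1$ is a large constant fixed in Appendix A.

For $\ell=1,2,4,\dots$, *epoch $\ell$* consists of periods $\ell,\dots,2\ell-1$, truncated at $T$. Its budget $B$ and maximal trial length $\bar\tau$ are
$$B=\bar\tau=\min\{\Lambda\sqrt{\ell A},\ \ell/n_0\}. \tag{2}$$
Steps 1–3 produce estimates for the next epoch. If $\bar\tau<1$, they are skipped and the estimates are arbitrary members of $\mathcal B$, as they are in the first epoch.

**Step 1: Measuring distances.** Let $d$ be the empirical $L^2$ distance on $\mathcal B$ computed from $Z_{1,1},\dots,Z_{1,\ell/2}$.

**Step 2: Running pilots at every scale.** For each $\tau\in\{1,2,4,\dots\}$ with $\tau\le\bar\tau$, perform $M$ *runs*, one after another. Each run uses fresh randomness and proceeds as follows.

(a) Order $\mathcal B$ uniformly at random and draw a radius uniformly from $[r_\tau/4,r_\tau/2]$. Assign each point of $\mathcal B$ to the first point within that radius of it. This partitions $\mathcal B$ into *cells* of diameter at most $r_\tau$.

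(b) Execute an optimal $\lfloor B/\tau\rfloor$-pilot, giving each enrolled household a trial of length $\tau$. Tell the pilot that two households share a segment exactly when their reports share a cell. If the answers fit no member of $\mathcal H$, stop and assign proxies arbitrarily.

(c) For each household, output the report of its proxy.

**Step 3: Combining the scales.** For household $i$, call $b\in\mathcal B$ *supported at $\tau$* if more than half of its $M$ outputs at length $\tau$ are within $r_\tau$ of $b$. Choose $\hat b_i$ to be supported on the longest possible initial part of the sequence $\tau=1,2,4,\dots$.

**Step 4: Pricing households that are not on trial.** For household $i$ in period $t$, weight each $f\in\mathcal F_0$ in proportion to $\exp(-\mathrm{RSS}_f/4)$, where $\mathrm{RSS}_f$ is its residual sum of squares on that household's past data. Let $(\bar a,\bar b)$ be the weighted mean of $f(Z_{it})$. Let $\hat b=\hat b_i(Z_{it})$, using the estimate from the previous epoch. Charge the smallest solution of
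$$p=\psi\big(\mathrm{Proj}_\Theta(\bar a+(\hat b-\bar b)p,\ \hat b)\big). \tag{3}$$

The right side of (3) maps $\mathcal P$ continuously into itself, so a solution exists. An epoch has at most $n_0$ runs, each lasting at most $B$ periods, so they fit within a complete epoch.

## 5. Theoretical Analysis

### 5.1. Analysis of the Policy

Let $\|\cdot\|_P$ denote the $L^2(P)$ norm.

PROPOSITION 1. (SENSITIVITY ESTIMATION ERROR) *The estimates produced by a complete epoch satisfy*
$$\sum_i\mathbb E\|\hat b_i-b_i\|_P^2\le C\Lambda^4\Big(\frac AB+\frac N{\bar\tau}\Big).$$

Longer trials allow fewer enrollments and leave more mismatches. However, a household first mismatched at a fine scale has already been located at the coarser scales. These effects cancel, which is why no separation is needed.

PROPOSITION 2. (COST OF UNKNOWN BASELINES) *Let $\hat b_{i,t}$ be the estimate used for household $i$ in period $t$. That household's expected total regret outside trials is at most $C\Lambda+C\sum_t\mathbb E\|\hat b_{i,t}-b_i\|_P^2$.*

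Equation (3) uses the household's own model only at the price actually charged. Learning the baseline therefore needs no experiments.

THEOREM 1. (UPPER BOUND ON REGRET) *(a) For every $\mathcal H$ and every instance, the policy of §4 satisfies*
$$\Delta^\pi(N,T)\le \frac{C\,(\Lambda^3\sqrt{TA}+\Lambda^7A)}{NT}.$$
*(b) Let $A'\ge N$. Suppose that for each $q$, some $q$-pilot uses $\rho$ batches and has at most $A'/q$ expected mismatches for every $h\in\mathcal H$. Then a variant of the policy satisfies*
$$\Delta^\pi(N,T)\le \frac{C\,(\Lambda^3\sqrt{TA'}+\Lambda^7\rho N)}{NT}.$$

### 5.2. Analysis of Arbitrary Policies

We next show that weak signals cannot do much better than exact answers. Let $x\in[J]^N$ be a vector of labels with prior $\mu$.

A *coordinatewise experiment* starts from side information independent of $x$ and makes a fixed finite number of observations. Each observation concerns a coordinate $i$ determined by the past. Given the past and $x$, it has a positive density that depends on $x$ only through $x_i$.

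Let $\mathbb P_x$ be the law of the data, defined for all $x\in[J]^N$. Let $x^{i\to k}$ be $x$ with coordinate $i$ replaced by $k$. Define
$$\mathcal I=\sum_{i,k}\mathbb E_{x\sim\mu}\,\mathrm{KL}(\mathbb P_x\,\|\,\mathbb P_{x^{i\to k}}),\qquad \mathrm{MSE}=\mathbb E\big\|x-\mathbb E[x\mid\text{data}]\big\|_2^2,\qquad L=\log(N+1).$$

PROPOSITION 3. (FROM WEAK SIGNALS TO EXACT QUERIES) *For every prior, coordinatewise experiment and $\kappa>0$, some randomized algorithm reads a random number $Q-1$ of coordinates of $x$ exactly and outputs $\hat x\in\mathbb R^N$ with*
$$L\,\mathbb EQ+\kappa\,\mathbb E\|\hat x-x\|_2^2\le 2L+\kappa\,\mathrm{MSE}+432L^2\,\mathcal I.$$

To apply this result, we construct pricing instances in which regret controls both $\mathrm{MSE}$ and $\mathcal I$. A policy with low regret must learn the sensitivities, since they are determined by optimal prices and the consumption at those prices. Yet it can gather little information. A change in one household's sensitivity can be offset by a change in its baseline that leaves consumption at the original optimal price unchanged.

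THEOREM 2. (LOWER BOUND ON REGRET) *For every $\mathcal H$ and all $T\ge N$,*
$$\Delta^*(N,T)\ge\frac{c}{\log^2(N+1)}\cdot\frac{\sqrt A}{N\sqrt T}.$$

If $T\ge A$, then $T\ge N$ and $A\le\sqrt{TA}$. Theorems 1(a) and 2 therefore give our main result.

THEOREM 3. (MINIMAX REGRET FOR EVERY FAMILY) *In the model of §2, for every $\mathcal H$ and all $T\ge A$,*
$$\frac{c}{\log^2(N+1)}\cdot\frac{\sqrt A}{N\sqrt T}\ \le\ \Delta^*(N,T)\ \le\ C\Lambda^7\,\frac{\sqrt A}{N\sqrt T}.$$

## 6. Applications to Data-Driven Clustering

### 6.1. Connection between Misclassification and Regret

Suppose that a clustering method assigns reference labels in $[K]$ and marks $n$ households as doubtful. For $1\le m\le n$, let $\mathcal H(n,m)$ consist of the partitions obtained by changing the labels of at most $m$ doubtful households, together with their mergers.

COROLLARY 1. *The pilot index of $\mathcal H(n,m)$ lies between $c(N+nm)$ and $C(N+nm)$. For all $T\ge N$,*
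$$\Delta^*(N,T)=\tilde\Theta\bigg(\frac{\sqrt{N+nm}}{N\sqrt T}\bigg).$$

Taking $n=N$ and $m=\epsilon N$ gives the rate $\sqrt{\epsilon/T}$. Only the product $nm$ matters. Narrowing down where the errors may be is thus as valuable as reducing their number by the same factor.

### 6.2. Connection between Inter-cluster Similarity and Regret

Give each pair of households a nonnegative similarity. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of the unnormalized Laplacian of this graph.

COROLLARY 2. *Let $T\ge N$.*

*(a) Every family satisfies $\Delta^*(N,T)=\tilde O\big(\sqrt{\log(2|\mathcal H|)/(NT)}\big)$.*

*(b) Let $\mathcal H$ consist of the segmentations whose total similarity across segments is at most $\Gamma$. For every $k<N$ with $\lambda_{k+1}>0$,*
$$\Delta^*(N,T)=\tilde O\bigg(\sqrt{\frac{k+\Gamma/\lambda_{k+1}}{NT}}\bigg).$$

Part (b) requires no gap between consecutive eigenvalues, and $k$ need not equal the number of segments.

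## 7. Concluding Remarks

Over long horizons, the value of any set-valued knowledge about household segments is measured by one noiseless quantity. An upper or lower bound for the pilot problem now yields the corresponding bound for pricing.

The result has three limits. The lower bound uses household-specific baselines, and smaller regret may be possible when baselines are also shared. For $T<A$, we match the bounds only when $T\ge N$ and near-optimal pilots with few batches exist. Finally, the policy searches a net and uses optimal pilots, so we make no claim of computational efficiency.

## Appendix A: Proofs of Results in §5.1

Fix a household $i$, a period and $f\in\mathcal F_0$. Let $\chi_f$ be the mean consumption predicted by $f$ minus the true mean, at the realized features and price. The squared residual of $f$ minus $\varepsilon^2$ is $X_f=\chi_f^2-2\varepsilon\chi_f$. Since $\chi_f$ is bounded, integrating over the shock gives
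$$\mathbb E_\varepsilon\, e^{-X_f/4}=e^{-\chi_f^2/8}\le1-c\chi_f^2,\qquad \mathbb E_\varepsilon\, e^{X_f/4}=e^{3\chi_f^2/8}. \tag{A.1}$$
Let $f^\circ\in\mathcal F_0$ be within $1/T$ of $(a_i,b_i)$, so that $|\chi_{f^\circ}|\le C/T$. Also choose $b_i^\circ\in\mathcal B$ within $1/T$ of $b_i$, making the same choice throughout each segment.

**Proof of Proposition 1.** The claim is trivial if $\bar\tau<1$. Otherwise we use only $1\le\bar\tau\le\min\{B,\ell\}$.

*Accuracy of trials.* Condition on the history before a trial of length $\tau$. By (A.1), Markov's inequality and a union bound, with probability at least $1-(NT)^{-3}$ the sums over the trial satisfy
$$\sum X_f\ge c\tau\,\mathbb E\chi_f^2-C\Lambda\ \text{ for all }f\in\mathcal F_0,\qquad \sum X_{f^\circ}\le C\Lambda.$$
The least-squares fit then has $\mathbb E\chi_f^2\le C\Lambda/\tau$. The trial price is independent of the features and has constant variance, and $g'\ge c$ on the relevant compact set. Hence $\mathbb E\chi_f^2\ge c\|b-b_i\|_P^2$ for $f=(a,b)$. The report $\tilde b$ therefore satisfies $\|\tilde b-b_i^\circ\|_P^2\le C\Lambda/\tau$.

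By Bernstein's inequality and a union bound, with probability at least $1-(NT)^{-2}$ all $b,b'\in\mathcal B$ satisfy
$$d(b,b')^2\le2\|b-b'\|_P^2+C\Lambda/\ell,\qquad \|b-b'\|_P^2\le2d(b,b')^2+C\Lambda/\ell. \tag{A.2}$$
There are at most $NT$ trials. So, for $C_1$ large enough, with probability at least $1-2(NT)^{-2}$, (A.2) holds and every report satisfies $d(\tilde b,b_i^\circ)\le\delta_\tau$.

*Clean runs.* Call a run *clean* if each of the at most $K$ closed $d$-balls of radius $\delta_\tau$ around the points $b_i^\circ$ lies within one cell.

Fix one such ball, and let $u$ be the random radius. Consider the first point in the random order that is within $u+\delta_\tau$ of the ball's center. The ball lies in one cell if that point is within $u-\delta_\tau$ of the center. For the $j$th nearest point to the center to cause a failure, $u$ must lie in an interval of length $2\delta_\tau$, and that point must precede the $j-1$ nearer points. The failure probability is thus at most
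$$\frac{8\delta_\tau}{r_\tau}\sum_{j\le|\mathcal B|}\frac1j\le\frac1{10K}.$$
Given $d$, runs are therefore independently clean with probability at least $9/10$. By Hoeffding's inequality, with probability at least $1-(NT)^{-2}$, fewer than $M/4$ runs are unclean at every length. Let $\mathcal G$ be the intersection of this event with the preceding one.

*Mismatches.* In any run, grouping households by the cell of $b_i^\circ$ gives a merger $h'$ of $h$. It belongs to $\mathcal H$ and is independent of the pilot's random seed. Let $W$ be the set of households that the pilot would mismatch with this seed and correct answers for $h'$. Then
$$\mathbb E|W|\le A/\lfloor B/\tau\rfloor\le2A\tau/B.$$
On $\mathcal G$, a clean run does receive correct answers for $h'$. Its output for each $i\notin W$ lies in the cell of $b_i^\circ$, and hence within $r_\tau$ of $b_i^\circ$.

Call $\tau$ *bad for $i$* if $i$ belongs to at least $M/4$ of the $M$ sets $W$ at that length. The expected number of households for which $\tau$ is bad is at most $8A\tau/B$. On $\mathcal G$, the point $b_i^\circ$ is supported at every length that is not bad for $i$.

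*Summing over scales.* Two points supported at $\tau$ are within $2r_\tau$ of each other. On $\mathcal G$, if $\tau>1$ is the first bad length for $i$, then $\hat b_i$ and $b_i^\circ$ are both supported at $\tau/2$. Thus $d(\hat b_i,b_i^\circ)^2\le C\Lambda^3/\tau$. This also holds for $\tau=1$ by boundedness. If no length is bad, the bound is $C\Lambda^3/\bar\tau$. Consequently,
$$\sum_i\mathbb E\big[d(\hat b_i,b_i^\circ)^2\,\mathbb I_{\mathcal G}\big]\le C\Lambda^3\Big(\sum_\tau\frac{A\tau}{B}\cdot\frac1\tau+\frac N{\bar\tau}\Big).$$
There are at most $C\Lambda$ lengths. The result follows from (A.2), the bound $\|b_i^\circ-b_i\|_P\le1/T$, and $\mathbb P(\mathcal G^c)\le3(NT)^{-2}$. Q.E.D.

**Proof of Proposition 2.** Let $w_t(f)$ be the normalized weights, and let $U_t=\sum_f\exp(-\frac14\sum_{s\le t}X_{f,s})$. Jensen's inequality and (A.1) give
$$\mathbb E\log(U_t/U_{t-1})\le-c\,\mathbb E\sum_fw_t(f)\chi_{f,t}^2.$$
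We have $U_0=|\mathcal F_0|$, and keeping only $f^\circ$ shows that $\mathbb E\log U_T\ge-C$. Hence $\mathbb E\sum_{t,f}w_t(f)\chi_{f,t}^2\le C\Lambda$.

Write $\theta_{it}=(a,b)$. Since $\psi\circ\mathrm{Proj}_\Theta$ is Lipschitz, (3) implies
$$|p-\psi(a,b)|\le C\big|(\bar a-\bar bp)-(a-bp)\big|+C|\hat b-b|.$$
By Jensen's inequality and $g'\ge c$, the square of the first term is at most $C\sum_fw_t(f)\chi_{f,t}^2$. Since $Z_{it}$ is independent of $\hat b_{i,t}$, we have $\mathbb E(\hat b-b)^2=\mathbb E\|\hat b_{i,t}-b_i\|_P^2$. Now apply (1) and sum over $t$. Q.E.D.

**Proof of Theorem 1.** (a) The trials in epoch $\ell$ cost at most $Cn_0B\le C\Lambda^3\sqrt{\ell A}$. Its estimates are used for at most $2\ell$ periods. By Propositions 1 and 2 and $A\ge N$, they contribute at most
$$C\ell\Lambda^4A/B\le C\big(\Lambda^3\sqrt{\ell A}+\Lambda^6A\big).$$
The baselines and the first period contribute at most $CN\Lambda$. Summing over the at most $C\Lambda$ dyadic epochs proves the claim.

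(b) Use the given pilots and conduct the trials of each batch simultaneously. Replace (2) by
$$B=\Lambda\sqrt{\ell A'},\qquad \bar\tau=\min\{B,\ \ell/(\rho n_0)\}.$$
A run lasts at most $\rho\bar\tau$ periods, so the runs still fit. It uses at most $B$ household-periods of trials. The proof of Proposition 1 applies with $A'$ in place of $A$. Each epoch now contributes at most $C(\Lambda^3\sqrt{\ell A'}+\Lambda^6\rho N)$, and we sum as before. Q.E.D.

## Appendix B: Proof of Proposition 3

**A regularized query problem.** Put $\gamma=2L>2$ and $F(x)=\sqrt\kappa\,x$. An *action* $\alpha$ is either a query $j\in[N]$ or a final output $u\in\mathbb R^N$. We integrate over actions using counting measure on queries and $\pi^{-N/2}du$ on outputs.

For a distribution $\nu$ on $[J]^N$, let $V(\nu)=\mathbb E_\nu\|F-\mathbb E_\nu F\|_2^2$. Define $\Phi$ by
$$\Phi(\nu)=\gamma-\log\int e^{-\Phi_\alpha(\nu)}d\alpha,$$
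$$\Phi_u(\nu)=\mathbb E_\nu\|u-F\|_2^2,\qquad \Phi_j(\nu)=\sum_k\nu(x_j=k)\,\Phi\big(\nu(\cdot\mid x_j=k)\big).$$
If $n$ coordinates are constant under $\nu$, this equation reads
$$(e^\gamma-n)\,e^{-\Phi(\nu)}=e^{-V(\nu)}+\sum_{j\text{ nonconstant}}e^{-\Phi_j(\nu)}.$$
It therefore defines $\Phi$ by induction on the size of the support. Keeping only the outputs in the integral gives
$$\Phi(\nu)\le\gamma+V(\nu). \tag{B.1}$$

Let $\nu_s$ be the posterior after a history $s$ of queries and answers. The strategy $\sigma_\nu$ draws its next action from the probability density
$$\sigma_\nu(\alpha\mid s)=\exp\big(\Phi(\nu_s)-\gamma-\Phi_\alpha(\nu_s)\big).$$
At each step, it queries a constant coordinate with probability at most $Ne^{-\gamma}\le1/4$. It makes at most $N$ other queries. Its number of steps thus has a geometric tail. Only finitely many posteriors occur and the outputs are Gaussian, so the sums below have finite moments.

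For such a strategy $\sigma$, define its cost on input $x$ by
$$\mathcal J_\sigma(x)=\mathbb E\Big[\sum_{\text{steps}}\big(\gamma+\log\sigma(\alpha\mid s)\big)+\|u-F(x)\|_2^2\Big],$$
and write $\langle\nu,\mathcal J_\sigma\rangle=\sum_x\nu(x)\mathcal J_\sigma(x)$. For $\sigma=\sigma_\nu$ and any distribution $\nu'\ll\nu$,
$$\langle\nu',\mathcal J_\sigma\rangle=\Phi(\nu')+\mathbb E_{\nu',\sigma}\sum_{\text{steps}}\log\frac{\sigma(\alpha\mid s)}{\sigma_{\nu'}(\alpha\mid s)}. \tag{B.2}$$
Indeed, $\gamma+\log\sigma_{\nu'}(\alpha\mid s)=\Phi(\nu'_s)-\Phi_\alpha(\nu'_s)$, and $\Phi_\alpha(\nu'_s)$ is the conditional mean of the next value of $\Phi$ or of the final loss. These terms telescope in expectation. The last term in (B.2) is a sum of relative entropies. It is nonnegative and vanishes when $\nu'=\nu$.

Now run $\sigma_\mu$, but output the posterior mean $\hat x$ of $x$ on stopping. Let $Q$ be the number of steps, including the last. If we regard all outputs as one action, "stop," then
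$$\log\sigma_\mu(u\mid s)+\Phi_u(\mu_s)=\log\sigma_\mu(\text{stop}\mid s)+V(\mu_s).$$
A choice among $N+1$ actions has entropy at most $L$. Since $\gamma=2L$, we obtain
$$\Phi(\mu)\ge L\,\mathbb EQ+\kappa\,\mathbb E\|\hat x-x\|_2^2. \tag{B.3}$$

**The effect of one observation.** Extend $\Phi$ to positive measures by homogeneity of degree one.

LEMMA 1. *Fix a distribution $\nu$ and a coordinate $i$. For $\omega:[J]\to(0,\infty)$, let $\nu\omega$ be the measure $\nu(x)\omega(x_i)$. Then*
$$\langle\nu\omega,\mathcal J_{\sigma_\nu}\rangle-\Phi(\nu\omega)\le54\gamma^2\big(\sqrt{\max\omega}-\sqrt{\min\omega}\big)^2.$$

*Proof.* Write $\sigma=\sigma_\nu$, $\nu^k=\nu(\cdot\mid x_i=k)$, $\sigma_k=\sigma_{\nu^k}$ and $p_k(s)=\nu_s(x_i=k)$. Terms with $p_k(s)=0$ are omitted. Let $\mathbb P$ and $\mathbb E$ refer to the trajectory of $\sigma$ under $\nu$.

For $v\in[0,1]^J$, define
$$Y^v(s,\alpha)=\sum_kv_k\,p_k(s)\log\frac{\sigma(\alpha\mid s)}{\sigma_k(\alpha\mid s)},\qquad S^v=\sum_{\text{steps}}Y^v.$$
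The weighted arithmetic–geometric mean inequality gives $\mathbb E[e^{-Y^v}\mid s]\le1$. Hence
$$\mathbb Ee^{-S^v}\le1\quad\text{and}\quad\mathbb ES^v\ge0. \tag{B.4}$$

We first bound the second moment of $S^{\mathbf 1}$. Let
$$G(s)=\Phi(\nu_s)-\sum_kp_k(s)\Phi(\nu_s^k),$$
with $G=0$ after stopping. Applying (B.2) to each $\nu_s^k$ shows that $G\ge0$. Also $G(s)=\gamma+\log\sigma(i\mid s)\le\gamma$.

Substituting the definitions of $\sigma$ and $\sigma_k$ gives $Y^{\mathbf 1}=G(s)-\mathbb E[G(s')\mid s,\alpha]$, where $s'$ is the next history. Thus $Y^{\mathbf 1}\le\gamma$. The conditional means $y(s)=\mathbb E[Y^{\mathbf 1}\mid s]$ are nonnegative, and their expected sum from any history $s$ onward is $G(s)\le\gamma$. Expanding the square gives $\mathbb E(\sum y)^2\le2\gamma^2$.

For $z\le\gamma$, we have $z^2\le(2+\gamma)(e^{-z}-1+z)$. Therefore $\mathbb E[(Y^{\mathbf 1})^2\mid s]\le(2+\gamma)y(s)$, and the martingale $\sum(Y^{\mathbf 1}-y)$ has second moment at most $(2+\gamma)\gamma$. Together these bounds give $\mathbb E(S^{\mathbf 1})^2\le8\gamma^2$. Since $S^v=S^{\mathbf 1}-S^{\mathbf 1-v}$ and $z_+^2\le2e^z$, (B.4) yields
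$$\mathbb E(S^v)_+^2\le16\gamma^2+4\le17\gamma^2. \tag{B.5}$$

By homogeneity, assume $\min\omega=1$. Write $\omega=1+\eta v$ with $\eta=\max\omega-1$ and $v\in[0,1]^J$. Let $\sigma'$ be the strategy of the normalized measure $\nu\omega$. Let $\mathbb P'$ and $\mathbb E'$ refer to its trajectory under the prior $\nu$. Put
$$H=\Phi(\nu)+\eta\sum_kv_k\,\nu(x_i=k)\,\Phi(\nu^k).$$
Applying (B.2) to $\nu$ and to each $\nu^k$ gives
$$\langle\nu\omega,\mathcal J_\sigma\rangle=H+\eta\,\mathbb ES^v,$$
$$\Phi(\nu\omega)=\langle\nu\omega,\mathcal J_{\sigma'}\rangle=H+\mathrm{KL}(\mathbb P'\|\mathbb P)+\eta\,\mathbb E'\sum_{\text{steps}}\sum_kv_k\,p_k(s)\log\frac{\sigma'}{\sigma_k}.$$
The last expectation is nonnegative. It is also at least $\mathbb E'S^v$, because $\mathbb E'[\log(\sigma'/\sigma)\mid s]\ge0$.

By the first fact, the difference in the lemma is at most $\eta\,\mathbb ES^v\le\eta\,\mathbb ES^{\mathbf 1}\le\eta\gamma$. For $\eta\le1$, the second fact and the Gibbs variational inequality bound it by
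$$\eta\,\mathbb ES^v+\log\mathbb Ee^{-\eta S^v}\le\mathbb E\big[e^{-\eta S^v}-1+\eta S^v\big]\le\eta^2\,\mathbb E\big[\tfrac12(S^v)_+^2+e^{-S^v}\big]\le9\gamma^2\eta^2,$$
using (B.4) and (B.5). Finally, $\min\{\eta,\eta^2\}\le6(\sqrt{1+\eta}-1)^2$. Q.E.D.

**Completing the proof.** Suppose that the experiment has posterior $\nu$ and next observes coordinate $i$, with density $f_k$ under label $k$. By homogeneity, the expected next value of $\Phi$ is $\int\Phi(\nu\omega_z)\,dz$, where $\omega_z(k)=f_k(z)$. Moreover, $\int\langle\nu\omega_z,\mathcal J_{\sigma_\nu}\rangle\,dz=\Phi(\nu)$.

By Lemma 1, for any label $k_0$, the expected decrease in $\Phi$ is at most
$$108\gamma^2\sum_k\int\big(\sqrt{f_{k_0}}-\sqrt{f_k}\big)^2\le108\gamma^2\sum_k\mathrm{KL}(f_{k_0}\|f_k).$$
Average over $k_0=x_i$ and sum over all observations. By the chain rule for relative entropy, the total is at most $108\gamma^2\mathcal I=432L^2\mathcal I$. By (B.1), the expected final value of $\Phi$ is at most $2L+\kappa\,\mathrm{MSE}$. Combining these bounds with (B.3) proves the proposition. Q.E.D.

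## Appendix C: Proof of Theorem 2

Fix a policy, and let $R$ be its worst-case total regret. We use only instances with constant $a_i$ and $b_i$. Fix an interior point $\theta_0=(a_0,b_0)$ of $\Theta$, and let $c_0$ be a sufficiently small constant.

If $D^*$ is mean consumption at the optimal price $\psi$, the first-order condition gives
$$b=\frac{D^*}{\psi\,g'(g^{-1}(D^*))}. \tag{C.1}$$
The right side is Lipschitz in $(\psi,D^*)$ on a compact rectangle containing all possible values. We extend it to a Lipschitz function on $\mathbb R^2$.

**Step 1: $R\ge c\sqrt{NT}$.** This is the classical two-point argument. Let $p_0=\psi(\theta_0)$, $\delta=c_0(NT)^{-1/4}$ and $\theta_1=(a_0+\delta p_0,b_0+\delta)$. Give all households the parameter $\theta_0$, or give all of them $\theta_1$.

The two demand curves meet at $p_0$. By (1), the relative entropy from the first instance to the second is at most $C\delta^2R$. Put $\zeta=|\psi(\theta_1)-p_0|$. The two values of $D^*$ differ by at most $C\zeta$, so (C.1) gives $\zeta\ge c\delta$.

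If the event $\sum_{i,t}(p_{it}-p_0)^2\ge NT\zeta^2/4$ fails, the same inequality holds with $\psi(\theta_1)$ in place of $p_0$. The Bretagnolle–Huber inequality, $\mathbb P_0(E)+\mathbb P_1(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_1)}$, now gives $R\ge cNT\delta^2e^{-C\delta^2R}$. Hence $R\ge c\sqrt{NT}$.

Let $n=\lceil\log_2N\rceil+1$. Step 1 proves the theorem if $A\le16nN$. Otherwise $A=q\bar e$ for some $q<N$ and $\bar e=\mathrm{err}(q)$. Then $\bar e\ge1$ and $q'=\lfloor q/n\rfloor\ge16$.

**Step 2: A hard prior.** We claim that under some prior on $\mathcal H$, every pilot satisfies
$$\mathbb E[\text{enrollments}]/q'+\mathbb E[\text{mismatches}]/\bar e\ge1/4. \tag{C.2}$$
If not, the minimax theorem gives one randomized pilot for which the left side is below $1/4$ for every $h$. Run up to $n$ independent copies, abandoning a copy when it requests more than $q'$ enrollments. Use the first copy that finishes, or arbitrary proxies if none does. Each copy is abandoned with probability at most $1/4$. We obtain a $q$-pilot with at most $\bar e/3+4^{-n}N<\bar e$ expected mismatches for every $h$, a contradiction.

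Draw $h$ from this prior and label its segments by a uniformly random injection into $[2K]$. Let $\mu$ be the law of the resulting vector $x\in[2K]^N$.

A pilot can simulate any exact-query algorithm for $x$ by giving each newly seen segment a uniformly random unused label. It then rounds each $\hat x_i$ to the nearest label and uses an enrolled household with that label as proxy. If there is none, it picks a proxy arbitrarily, enrolling one household if necessary.

A mismatch requires the rounded label to be wrong or unseen. Given $h$ and the transcript, an unseen label is correct with probability at most $1/2$. The expected number of mismatches is thus at most twice the expected number of wrong labels, and so at most $8\,\mathbb E\|\hat x-x\|_2^2$. The pilot enrolls at most $Q$ households.

Apply Proposition 3 with $\kappa=8Lq'/\bar e$, divide by $Lq'$, and use (C.2) and $q'\ge16$. Since $q'\ge cq/L$, every coordinatewise experiment satisfies
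$$\frac18\le\frac{8\,\mathrm{MSE}}{\bar e}+\frac{CL^2\,\mathcal I}{q}. \tag{C.3}$$

**Step 3: The pricing instances.** Fix $w>0$ such that the square of half-width $w$ around $\theta_0$ lies in $\Theta$. Reset
$$\delta=c_0\Big(\frac{q}{T\bar eL^2}\Big)^{1/4},$$
which is at most $c_0$ because $q<N\le T$. Draw $x\sim\mu$ and, independently, i.i.d. variables $\xi_i\sim\mathcal N(0,s^2)$ with $s^2=w^2/(8\log T)$. Set
$$b_i=b_0+\delta x_i,\qquad a_i=a_0+[\xi_i],\qquad \psi_i=\psi(a_i,b_i),$$
where $[\,\cdot\,]$ denotes clipping to $[-w,w]$. These are valid instances, so (1) gives
$$\mathbb E\sum_{i,t}(p_{it}-\psi_i)^2\le CR. \tag{C.4}$$

Treat the features and the policy's random seed as side information, and reveal consumptions one at a time in chronological order. Given $x$, both the prior of $\xi$ and the likelihood factor over households. With $\xi$ integrated out, the conditional density of $D_{it}$ is therefore positive and depends on $x$ only through $x_i$. This defines a coordinatewise experiment for all $x\in[2K]^N$.

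**Step 4: Regret bounds the estimation error.** Estimate $b_i$ by inserting household $i$'s average price and average consumption into (C.1). By Jensen's inequality and the Lipschitz property of demand in price, the mean squared error is at most
$$\frac CT\Big(1+\mathbb E\sum_t(p_{it}-\psi_i)^2\Big).$$
Summing over $i$ and using (C.4) gives
$$\mathrm{MSE}\le\frac{C(R+N)}{T\delta^2}. \tag{C.5}$$

**Step 5: Regret bounds the information.** Fix $x$, $i$ and $k$. Define
$$\phi(z)=\delta(k-x_i)\,\psi(a_0+[z],b_i),\qquad \xi_i'=\xi_i+\phi(\xi_i).$$
Both $|\phi|$ and the Lipschitz constant of $\phi$ are at most $C\delta\le\min\{w/2,1/2\}$. The map $\xi_i\mapsto\xi_i'$ is thus an increasing bijection. A change of variables and Stein's identity $\mathbb E[\xi_i\phi(\xi_i)]=s^2\,\mathbb E\phi'(\xi_i)$ give
$$\mathrm{KL}\big(\mathrm{law}(\xi_i')\,\|\,\mathcal N(0,s^2)\big)=\mathbb E\Big[\frac{\phi^2}{2s^2}+\phi'-\log(1+\phi')\Big]\le C\delta^2\log T.$$

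Compare household $i$ under $(x_i,\xi_i)$ and under $(k,\xi_i')$. If $|\xi_i|\le w/2$, neither baseline is clipped, and the arguments of $g$ at price $p$ differ by exactly $\delta(k-x_i)(\psi_i-p)$. Otherwise they differ by at most $C\delta$, and this case has probability at most $2/T$.

Adjoin $(\xi_i',\xi_{-i})$ to the data under $\mathbb P_x$, and adjoin $(\xi_i,\xi_{-i})$ to the data under $\mathbb P_{x^{i\to k}}$. Data processing and the chain rule then yield
$$\mathrm{KL}(\mathbb P_x\,\|\,\mathbb P_{x^{i\to k}})\le C\delta^2\Big(\log T+\mathbb E_x\sum_t(p_{it}-\psi_i)^2\Big).$$
Summing over $i$ and $k$, averaging over $x$, and using (C.4), we get
$$\mathcal I\le C\delta^2(R+N\log T). \tag{C.6}$$

**Step 6: Conclusion.** Substituting (C.5), (C.6) and the value of $\delta$ into (C.3) gives
$$R+N\log T\ge c\sqrt{TA}/L.$$
Since $\log T\le\log N+2\sqrt{T/N}$ and $T\ge N$, Step 1 implies $N\log T\le CL\sqrt{NT}\le CLR$. Hence $R\ge c\sqrt{TA}/L^2$. Dividing by $NT$ completes the proof. Q.E.D.

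## Appendix D: Proofs of Results in §6

**Proof of Corollary 1.** We first construct one-batch pilots. If $q\ge n+K$, enroll all doubtful households and one non-doubtful household from each reference segment that has one. This gives no mismatches.

If $q<n+K$, sample $q$ households uniformly with replacement. For each reference segment $S$, give all its members one proxy from the true segment drawn most often within $S$. Choose arbitrarily if there is no such draw.

If $|S|\le4m$, there are at most $4m$ mismatches in $S$. Otherwise, at least three quarters of $S$ kept their label. By Chernoff's bound, these households are drawn more often than the rest of $S$, except with probability at most $e^{-cq|S|/N}$. The expected number of mismatches in $S$ is then at most
$$m+|S|e^{-cq|S|/N}\le m+CN/q.$$
Since $q<n+K$, the total is at most $C(N+nm)/q$. Thus $A\le C(N+nm)$.

For the reverse bound, some reference segment contains $n'\ge n/K$ doubtful households. If $n'<4$, then $nm\le C$ and there is nothing to prove. Otherwise, let $q=\lfloor n'/4\rfloor$ and $m'=\min\{m,q\}\ge cm$. Move a uniformly random set of $m'$ of these households to one fixed other label, and reveal labels on enrollment.

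Each enrollment finds a moved household with conditional probability at most $4m'/(3n')$. So at least $2m'/3$ moved households remain unenrolled in expectation. Given the transcript, each unenrolled household in the pool has been moved with the same probability $z\le1/3$. Whatever its proxy, it is mismatched with probability at least $z$. Hence $\mathrm{err}(q)\ge2m'/3$ and $A\ge cnm$.

The regret bounds follow from Theorem 2 and Theorem 1(b) with $\rho=1$, since $N\le\sqrt{TA'}$. Q.E.D.

**Proof of Corollary 2.** (a) Sample $q$ households uniformly with replacement, and choose any $h'\in\mathcal H$ consistent with the answers. Give each household a proxy from its $h'$-segment whenever possible.

A mismatched household lies in a cell of the common refinement of $h$ and $h'$ that contains no sampled household. As $h'$ varies, there are at most $2^{K^2}|\mathcal H|$ unions of such cells. A fixed set of size at least $y$ is missed with probability at most $e^{-qy/N}$. Integrating the union bound shows that the expected number of mismatches is at most $CN\log(2|\mathcal H|)/q$. Now apply Theorem 1(b) with $\rho=1$.

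(b) The Laplacian quadratic form of a segment's indicator vector is at most $\Gamma$. Its squared distance from the span of the first $k$ eigenvectors is therefore at most $\Gamma/\lambda_{k+1}$. Thresholding its projection at $1/2$ recovers the segment except on at most $4\Gamma/\lambda_{k+1}$ households.

The thresholded sets are cut out by half-spaces in $\mathbb R^k$, so by Sauer's lemma there are at most $(N+1)^{k+1}$ of them. Hence
$$\log|\mathcal H|\le K\,(k+1+4\Gamma/\lambda_{k+1})\log(N+1),$$
and part (a) applies. Q.E.D.
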